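# Verifying Linear Time-Invariant Vertical Contracts: A Short Proof using Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular design of networked control systems relies on vertical contracts, which assert that the contracts of the components together refine a contract on the whole network. For discrete-time contracts given by linear time-invariant inequalities, Sharf, Besselink and Johansson reduced this assertion to finitely many linear programmes. Their proof checks four implications separately for networks without feedback, and must then be adapted to networks with feedback. In this paper, we deduce all cases by comparing two sets: the feasible set of a programme, and the set of finite windows cut from admissible signals. One inclusion always holds, and makes the test sufficient. The other holds under an extendability hypothesis, and makes the test necessary. With feedback, we require the programmes and the definition of composition to use the same index sets, correcting a mismatch in the original statement. We also give a short proof that composition preserves satisfaction, both for acyclic networks and for networks of causal systems with extendable assumptions and no algebraic loops.

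*Key words:* Contracts, refinement, linear programming, modular design, feedback

## 1 Introduction

A large control system is easier to build when each component has its own specification. The designer must then check that the local specifications add up to the global one. This is a question about infinite signals, but for linear time-invariant (LTI) contracts satisfying an extendability hypothesis, it can be decided on a bounded time interval. In this paper, we give a short, self-contained proof of this fact, treating networks with and without feedback together.

### 1.1 Background

A contract pairs assumptions on the environment of a component with guarantees on its behaviour [Benveniste et al. (2018)]. For discrete-time dynamical systems, Sharf et al. (2021b) verified refinement between two linear contracts by linear programming, and Sharf et al. (2021a) did the same for a cascade of two contracts.

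Sharf et al. (2022), abbreviated below as SBJ, treat general networks. Their main result characterises LTI vertical contracts, under extendability, by one finite-horizon implication per component and one more for the network [SBJ, Theorems 4.2 and 5.2]. The proof establishes two set inclusions, each in two directions. It is written out for networks without feedback, and the feedback case is left as an adaptation. Our numbering of and comments on SBJ refer to the arXiv version of November 2022; we have not compared it with the journal text.

The elementary operations used below are not new. The three papers just discussed all restrict signals to a finite interval and prolong finite signals by extendability. Describing a time-invariant set of signals through its windows is standard in behavioural systems theory [Willems (1991)]. Resolving circular assumptions by induction on time is due to Misra and Chandy (1981), see also Abadi and Lamport (1995). McMillan (1999) combined it with a well-founded order on same-time dependencies.

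### 1.2 Contributions

Our main contribution is the proof of Theorem 4.2. Instead of verifying each implication, we identify the feasible set of each programme as a set of windows. This identity does not involve the inequality being tested, so one argument covers assumptions and guarantees, with or without feedback. It needs no auxiliary lemma and no graph theory.

We thereby obtain Theorems 4.2 and 5.2 of SBJ and the correctness of both of their algorithms. Extendability is needed only for necessity, and their hypothesis, as they define it, implies ours (Section 5.1). Their feedback statement needs two corrections, a reversed inclusion and a mismatched index set (Remark 3.1).

We also reprove their composition theorems [SBJ, Theorems 4.1 and 5.1], using the minimal-counterexample form of McMillan's argument. In the feedback case, we assume causal systems, no algebraic loops and extendable assumptions. SBJ use the last condition through their Lemma 5.1, and it cannot be dropped (Example 5.3).

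Sections 2 and 3 set up the definitions, Section 4 contains the proofs, and Section 5 compares the hypotheses with those of SBJ.

**Notation.** Signals are vector-valued functions on $\mathbb N=\{0,1,\ldots\}$. A *window* of a signal $v$ is a block $v(a:b)=(v(a),\ldots,v(b))$ of consecutive samples, which is empty if $b<a$. We set $\sup\emptyset=-\infty$.

## 2 Background

We recall the objects studied by SBJ, in a notation that treats assumptions and guarantees alike.

### 2.1 Systems and Contracts

**Definition 2.1.** A *constraint* $p$ on signals $v$ is a sequence of conditions, one for each time $k\in\mathbb N$, the $k$-th involving only $v(0:k)$. It holds *until* $t$ if it holds at all times $k\le t$, and *forever* if it holds at all times. A set of constraints holds when all of its members do.

The constraint is *LTI of depth* $m_p$ if its $k$-th condition is void for $k<m_p$, and reads $p(v(k-m_p:k))\le0$ for $k\ge m_p$. Here, $p$ also denotes a fixed maximum of finitely many affine functions.

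Thus, for an LTI constraint,

$$
p \text{ holds on } v \text{ until } t \iff p\le 0 \text{ on every window of length } m_p+1 \text{ in } v(0:t). \tag{1}
$$

**Definition 2.2.** A *contract* $\mathcal C=(\mathcal D,\Omega)$ with input $d$ and output $y$ is given by two constraints $\alpha,\gamma$ on $(d,y)$, where the $k$-th condition of $\alpha$ does not involve $y(k)$. The assumptions $\mathcal D$ and the guarantees $\Omega$ are the sets of signals on which $\alpha$ and $\gamma$, respectively, hold forever. The contract is *LTI* if $\alpha$ and $\gamma$ are. It *refines* $\mathcal C'=(\mathcal D',\Omega')$, written $\mathcal C\preccurlyeq\mathcal C'$, if $\mathcal D'\subseteq\mathcal D$ and $\Omega\cap\mathcal D'\subseteq\Omega'$.

These are the recursively-defined contracts of SBJ.

**Definition 2.3.** A *system* $\Pi$ assigns a set $\Pi(d)$ of output signals to each input signal $d$. It *satisfies* $\mathcal C$, written $\Pi\vDash\mathcal C$, if every $(d,y)\in\mathcal D$ with $y\in\Pi(d)$ lies in $\Omega$. It is *causal* if there are set-valued maps $\Pi^k$ with non-empty values such that $y\in\Pi(d)$ exactly when $y(k)\in\Pi^k(d(0:k),y(0:k-1))$ for all $k$.

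This includes the timewise description of causality used in [SBJ, Remark 2.1 and Lemma 5.1].

**Definition 2.4.** A set $P$ of constraints is *$m$-extendable* if every finite signal $z(0:m)$ on which $P$ holds until $m$ is the beginning of a signal on which $P$ holds forever. It is *extendable* if it is $m$-extendable for all $m\in\mathbb N$.

For an assumption $\alpha$, [SBJ, Definition 3.5] asks that whenever $\alpha$ has held so far, some next input keeps it holding. Repeating this step shows that $\alpha$ is then extendable in our sense.

### 2.2 Networked Systems and Graphs

A network is a finite directed graph $\mathcal G=(\mathcal V,\mathcal E)$ whose node $i$ has input $d_i$, output $y_i$, and a contract $\mathcal C_i=(\mathcal D_i,\Omega_i)$ given by $\alpha_i,\gamma_i$. An edge $j\to i$ means that $y_j$ is a part of $d_i$. The interconnection is described by constant matrices:

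$$
d_i(k)=\sum_{j\in\mathcal V}F_{ij}y_j(k)+E_id_i^{\rm ext}(k),\qquad y^{\rm ext}(k)=\sum_{j\in\mathcal V}H_jy_j(k). \tag{2}
$$

The external input $d^{\rm ext}$ stacks the signals $d_i^{\rm ext}$. We also fix a contract $\mathcal C_{\rm tot}=(\mathcal D_{\rm tot},\Omega_{\rm tot})$ on $(d^{\rm ext},y^{\rm ext})$, given by $\alpha_{\rm tot},\gamma_{\rm tot}$.

We read (2) as defining $d_i$ and $y^{\rm ext}$ in terms of a single unconstrained signal

$$
w=\big(d^{\rm ext},(y_j)_{j\in\mathcal V}\big),
$$

and write $\operatorname{ext}(w)=(d^{\rm ext},y^{\rm ext})$. After substitution, all of $\alpha_i,\gamma_i,\alpha_{\rm tot},\gamma_{\rm tot}$ are constraints on $w$, and LTI constraints remain LTI of the same depth.

Let $\mathrm{BR}(i)$ be the set of nodes from which a path of positive length leads to $i$, and let $\mathrm{BR}_+(i)=\mathrm{BR}(i)\cup\{i\}$. An edge $j\to i$ is *strictly causal* if, for every $k$, the $k$-th condition of $\gamma_i$ does not involve the part $y_j(k)$ of $d_i(k)$. Deleting these edges leaves a graph $\mathcal G_{\rm nsc}$, with corresponding sets $\mathrm{BR}_{\rm nsc}(i)$. The network has *no algebraic loops* if $\mathcal G_{\rm nsc}$ is acyclic.

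## 3 Problem Formulation

We now state the two notions of contract composition, which are Definitions 4.1 and 5.3 of SBJ.

**Definition 3.1.** The composition $\bigotimes_i\mathcal C_i=(\mathcal D_\otimes,\Omega_\otimes)$ has guarantees

$$
\Omega_\otimes=\{\operatorname{ext}(w):\ \gamma_j \text{ holds on } w \text{ forever, for all } j\in\mathcal V\}.
$$

A pair $(d^{\rm ext},y^{\rm ext})$ lies in $\mathcal D_\otimes$ if the applicable implication below holds for every $w$ with $\operatorname{ext}(w)=(d^{\rm ext},y^{\rm ext})$, every $i\in\mathcal V$ and every $k\in\mathbb N$.

- *Without feedback* ($\mathcal G$ acyclic): if $\gamma_j$ holds forever for all $j\in\mathrm{BR}(i)$, then $\alpha_i$ holds at time $k$.
- *With feedback* ($\mathcal G_{\rm nsc}$ acyclic): if $\gamma_j$ holds until $k$ for all $j\in\mathrm{BR}_{\rm nsc}(i)$, and until $k-1$ for all $j\in L_i$, then $\alpha_i$ holds at time $k$. Here, $L_i=\mathrm{BR}_+(i)\setminus\mathrm{BR}_{\rm nsc}(i)$.

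Satisfaction and refinement apply to the pair $(\mathcal D_\otimes,\Omega_\otimes)$ as in Section 2. Given systems $\Pi_i$, the input-output pairs of the composite system $\bigotimes_i\Pi_i$ are the pairs $\operatorname{ext}(w)$ with $y_i\in\Pi_i(d_i)$ for all $i$.

**Problem 3.1.** For LTI contracts, decide whether the *vertical contract* $\bigotimes_i\mathcal C_i\preccurlyeq\mathcal C_{\rm tot}$ holds, that is, whether

$$
\mathcal D_{\rm tot}\subseteq\mathcal D_\otimes\qquad\text{and}\qquad\Omega_\otimes\cap\mathcal D_{\rm tot}\subseteq\Omega_{\rm tot}.
$$

**Remark 3.1.** In [SBJ, Theorem 5.2], the first inclusion is misprinted in the reverse direction. That theorem also uses $\mathrm{BR}(i)\setminus\mathrm{BR}_{\rm nsc}(i)$ where their definition of composition uses $L_i$. These sets agree when $i$ lies on a cycle, but otherwise the mismatch can falsify the equivalence (Example 5.2). Our proofs work for any choice of sets $L_i\subseteq\mathcal V$, so they cover both ways of removing the mismatch.

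## 4 Networks With and Without Feedback

We first show that composition preserves satisfaction, and then solve Problem 3.1. The two proofs are independent.

### 4.1 Composition

**Theorem 4.1.** *Suppose $\Pi_i\vDash\mathcal C_i$ for all $i\in\mathcal V$. Then $\bigotimes_i\Pi_i\vDash\bigotimes_i\mathcal C_i$ in each of the following cases:*

*i) The composition is without feedback, so that $\mathcal G$ is acyclic.*

*ii) The composition is with feedback, $\mathcal G_{\rm nsc}$ is acyclic, each $\Pi_i$ is causal, and each $\alpha_i$ is extendable as a constraint on $(d_i,y_i)$.*

**Proof.** Take $w$ with $\operatorname{ext}(w)\in\mathcal D_\otimes$ and $y_i\in\Pi_i(d_i)$ for all $i$. It suffices to show that every $\gamma_i$ holds on $w$ forever. Suppose that one fails.

i) As $\mathcal G$ is finite and acyclic, some failing node $i$ has no failing node in $\mathrm{BR}(i)$. By Definition 3.1, $\alpha_i$ holds forever, contradicting $\Pi_i\vDash\mathcal C_i$.

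ii) Let $k$ be the first time at which a guarantee fails. Among the nodes failing at time $k$, choose $i$ with none in $\mathrm{BR}_{\rm nsc}(i)$. Definition 3.1, applied at times $0,\ldots,k$, shows that $\alpha_i$ holds until $k$.

Now continue $(d_i,y_i)(0:k)$ one sample at a time. At each time $t>k$, extendability supplies an input for which $\alpha_i$ holds at $t$, whatever the current output, and causality supplies an output allowed by $\Pi_i^t$. The result is a trajectory of $\Pi_i$ that lies in $\mathcal D_i$ and violates $\gamma_i$ at time $k$. This contradicts $\Pi_i\vDash\mathcal C_i$. ∎

### 4.2 Vertical Contracts

Assume now that all $\mathcal C_i$ and $\mathcal C_{\rm tot}$ are LTI. There are $|\mathcal V|+1$ constraints $c$ to be tested, namely the $\alpha_i$ and $\gamma_{\rm tot}$. Table 1 assigns three sets of premises to each of them, where $\gamma[J]=\{\gamma_j:j\in J\}$.

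| Tested constraint $c$ | $P_\infty$ | $P_0$ | $P_{-1}$ |
|---|---|---|---|
| $\alpha_i$, without feedback | $\{\alpha_{\rm tot}\}\cup\gamma[\mathrm{BR}(i)]$ | $\emptyset$ | $\emptyset$ |
| $\alpha_i$, with feedback | $\{\alpha_{\rm tot}\}$ | $\gamma[\mathrm{BR}_{\rm nsc}(i)]$ | $\gamma[L_i]$ |
| $\gamma_{\rm tot}$ | $\{\alpha_{\rm tot}\}\cup\gamma[\mathcal V]$ | $\emptyset$ | $\emptyset$ |

*Table 1. Premises available forever ($P_\infty$), until the present time ($P_0$), and until the previous time ($P_{-1}$).*

Writing $m=m_c$ for the depth of $c$, define the polyhedron

$$
Z_c=\{z(0:m):\ P_\infty\cup P_0 \text{ holds on } z \text{ until } m,\text{ and } P_{-1} \text{ until } m-1\}.
$$

The statements "$c\le0$ on $Z_c$" are the finite-horizon implications of [SBJ, Theorems 4.2 and 5.2], with (2) substituted and subject to Remark 3.1.

**Theorem 4.2.** *For LTI contracts and either notion of composition, the following claims hold:*

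*i) If $\alpha_i\le0$ on $Z_{\alpha_i}$ for all $i\in\mathcal V$, then $\mathcal D_{\rm tot}\subseteq\mathcal D_\otimes$.*

*ii) If $\gamma_{\rm tot}\le0$ on $Z_{\gamma_{\rm tot}}$, then $\Omega_\otimes\cap\mathcal D_{\rm tot}\subseteq\Omega_{\rm tot}$.*

*The converse of each claim holds if, for every constraint $c$ tested in it, the set $P_\infty$ is $m_c$-extendable.*

**Proof.** Fix $c$ and let $m=m_c$. Call $(w,k)$ *admissible* if $k\ge m$ and, on $w$, the set $P_\infty$ holds forever, $P_0$ holds until $k$, and $P_{-1}$ holds until $k-1$. Put

$$
X_c=\{w(k-m:k):\ (w,k)\text{ is admissible}\}.
$$

We have $\operatorname{ext}(w)\in\mathcal D_{\rm tot}$ exactly when $\alpha_{\rm tot}$ holds on $w$ forever. By Definition 3.1, the inclusion in i) therefore says precisely that $\alpha_i\le0$ on $X_{\alpha_i}$ for all $i$. Likewise, $\Omega_\otimes\cap\mathcal D_{\rm tot}$ consists of the pairs $\operatorname{ext}(w)$ for which $\alpha_{\rm tot}$ and all $\gamma_j$ hold forever, so the inclusion in ii) says precisely that $\gamma_{\rm tot}\le0$ on $X_{\gamma_{\rm tot}}$. It thus suffices to prove that

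$$
X_c\subseteq Z_c,\quad\text{with equality if } P_\infty \text{ is } m\text{-extendable}. \tag{3}
$$

The inclusion follows from (1), since every window in $w(k-m:k)$ is a window in $w(0:k)$, and every window in $w(k-m:k-1)$ is a window in $w(0:k-1)$.

For equality, extend $z\in Z_c$ to a signal $w$ on which $P_\infty$ holds forever. The requirements on $P_0$ and $P_{-1}$ for $k=m$ involve only $w(0:m)=z$, so they hold as well. Hence $(w,m)$ is admissible and $z\in X_c$. ∎

Algorithms 1 and 2 of SBJ compute the numbers $\varrho_c=\sup_{z\in Z_c}c(z)$, and accept when all of them are non-positive. Each $\varrho_c$ is found by solving one linear programme per affine piece of $c$.

**Corollary 4.1.** *For LTI contracts, if all $\varrho_c\le0$, then $\bigotimes_i\mathcal C_i\preccurlyeq\mathcal C_{\rm tot}$. If $P_\infty$ is $m_c$-extendable for every tested $c$, then the converse also holds.*

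**Proof.** We have $\varrho_c\le0$ exactly when $c\le0$ on $Z_c$, so Theorem 4.2 applies. ∎

**Remark 4.1.** Under extendability, (3) also identifies the value $\varrho_c$: it is the supremum of $c$ over all admissible signals and times.

## 5 Examples and Discussion

We now check that the hypotheses of SBJ imply ours, and show by examples why the corrections are needed. None of this is used in Section 4.

### 5.1 The Extendability Hypothesis

In their footnote 3, SBJ assume that each of the sets

$$
Q_i=\{\alpha_{\rm tot}\}\cup\gamma[\mathrm{BR}(i)],\qquad Q_\Omega=\{\alpha_{\rm tot}\}\cup\gamma[\mathcal V],
$$

merged into a single inequality by taking a maximum, is extendable. A merged inequality of depth $M$ is void before time $M$. Their Definition 3.5 therefore requires that any $M$ samples can be followed by a sample at which all members of the set hold.

By time invariance, every finite signal can then be followed by such a sample; if it has fewer than $M$ samples, pad it on the left with zeros to make the choice. Repeating this step shows that every subset of $Q_i$ or $Q_\Omega$ is extendable. Each $P_\infty$ in Table 1 is such a subset, so their hypothesis implies ours.

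Their appendix uses only a weaker property, namely that $Q_i$ is $m_{\alpha_i}$-extendable and $Q_\Omega$ is $m_{\gamma_{\rm tot}}$-extendable. This is exactly our hypothesis in the first and third rows of Table 1. In the second row, we instead need extendability of $\alpha_{\rm tot}$ alone, a condition that also appears in [Sharf et al. (2021a), Theorem 1]. Example 5.1 shows that the feedback theorem would be false if only the weaker property were assumed.

### 5.2 Examples

**Example 5.1.** Take two nodes with scalar outputs and a scalar external input $d$, connected by $d_1=(d,y_2)$, $d_2=y_1$ and $y^{\rm ext}=y_1$. Let

$$
\begin{aligned}
\alpha_{\rm tot}&:\ y_1(k-1)\le d(k)\le0 &&(k\ge2),\\
\gamma_1&:\ y_1(k)\le0 &&(k\ge1),\\
\alpha_2&:\ d_2(k)\le0 &&(k\ge2),
\end{aligned}
$$

and let $\alpha_1,\gamma_2,\gamma_{\rm tot}$ be always-true constraints of depth 2. Both edges are strictly causal. The sets $Q_1=Q_2=Q_\Omega$ are 2-extendable, by appending zeros.

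On $\mathcal D_{\rm tot}$, we have $y_1(k)\le d(k+1)\le0$ for $k\ge1$, so the vertical contract holds. However, the window with $y_1(2)=1$ and all other entries of $w$ zero lies in $Z_{\alpha_2}$ and violates $\alpha_2$.

**Example 5.2.** Take a single node with no edges, whose scalar input $d$ and output $y$ are external. Let

$$
\begin{aligned}
\alpha_{\rm tot}&:\ d(k)\le0 &&(k\ge2),\\
\alpha_1&:\ d(k)\le y(k-1) &&(k\ge2),\\
\gamma_1=\gamma_{\rm tot}&:\ y(k)\ge0 &&(k\ge1).
\end{aligned}
$$

The sets $Q_1$ and $Q_\Omega$ are extendable, by appending zeros. For the composition with feedback and $L_1=\{1\}$, the vertical contract holds, since $d(k)\le0\le y(k-1)$ under the premises. A test using $\mathrm{BR}(1)\setminus\mathrm{BR}_{\rm nsc}(1)=\emptyset$ in place of $L_1$ omits $\gamma_1$. It fails on the window with $y(1)=-1$ and all other entries zero.

**Example 5.3.** On the same single node, with $L_1=\{1\}$, let $\alpha_1$ require $y(k-1)\le0$ for $k\ge1$, and let $\gamma_1$ require $y(k)\le0$ for $k\ge0$. Then $\mathcal D_\otimes$ contains every pair of signals. The causal system with constant output 1 satisfies $\mathcal C_1$ vacuously, but does not satisfy the composition. Thus, extendability cannot be dropped from Theorem 4.1 ii).

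### 5.3 Discussion

The proof of Theorem 4.2 is shorter than the original for three reasons:

- Working with $w$ removes the interconnection equations, which otherwise have to be carried through every restriction and extension.
- The relation (3) concerns only the premises, so the four implications of the original proof, and their four feedback counterparts, reduce to two inclusions.
- Only the premises assumed forever need to be prolonged. The guarantees that are known up to different times in a feedback loop therefore need no extension argument.

The proof does not use acyclicity, linearity of the constraints, or the condition on the output nodes in [SBJ, Assumption 3.1]. Linearity serves only to make the tests linear programmes.

## 6 Conclusion

We proved the linear-programming test for LTI vertical contracts, with and without feedback, by comparing each feasible set with a set of windows. The test is always sufficient, and it is necessary when the premises assumed forever are extendable. Without extendability, $X_c$ can be smaller than $Z_c$, and a valid vertical contract can be rejected. A computable description of $X_c$ in that case would give an exact test for a larger class of contracts.
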